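# On the Testable Implications of Causal Models with Few Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

The procedure of Tian and Pearl derives equality constraints from a causal graph with hidden variables. Evans proved that it misses none when the hidden variables may have arbitrarily many states. This paper determines how many states are needed. For every acyclic graph and all finite domains, a minimum-cut condition is necessary and sufficient for completeness, up to a factor in the hidden domain sizes that depends on the graph alone. We also give bounds free of such factors. In a semi-Markovian model with $N$ observed configurations, $\lfloor\sqrt N\rfloor$ states per hidden variable suffice, and this bound is attained. Earlier general bounds were of order $N$. For hidden roots with $k\ge3$ children we obtain the asymptotically sharp bound $(1+o(1))N^{1-1/k}/k$.

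## 1 Introduction

A Bayesian network with hidden variables can restrict the observed distribution in ways that conditional independence does not express. The standard example [Robins, 1986, Verma and Pearl, 1990] is
$$V_1\to V_2\to V_3\to V_4,\qquad V_2\leftarrow U\to V_4, \tag{1}$$
with $U$ hidden. Here
$$P(v_4|v_1,v_2,v_3)P(v_2|v_1)=\sum_u P(u)P(v_2|v_1,u)P(v_4|v_3,u), \tag{2}$$
so the sum of the left side over $v_2$ is free of $v_1$. Tian and Pearl (2002) gave a procedure for finding such constraints and left open whether it finds them all. Evans (2018) proved that it does, when the observed variables are finite and the hidden domains are unrestricted.

The last hypothesis cannot simply be dropped. If $U$ has $r$ states, then (2), arranged as a matrix with rows $(v_1,v_2)$ and columns $(v_3,v_4)$, has rank at most $r$. When all five variables are binary, the dimension of the model falls from 11 to 10 [Evans, 2018]. Anyone who tests a network with specified hidden domains therefore needs to know whether the procedure is complete for those domains.

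Constraints caused by small hidden domains are studied in [Geiger and Meek, 1998, Garcia et al., 2005, Zjawin et al., 2021]. A single small network can be examined through the rank of a Jacobian [Geiger et al., 1996]. For one hidden parent of otherwise unconnected variables, the question is that of generic tensor rank [Abo et al., 2009]. The best general sufficient condition we know combines Evans's theorem with the Carathéodory-type bounds of [Rosset et al., 2018, Zhang et al., 2022]. It asks each hidden root to have on the order of $N$ states, where $N$ counts the joint values of its c-component and the observed parents of that component.

This paper replaces that condition by one that is optimal for each graph up to a constant factor (Theorem 2). The hidden variables may have parents, and all domain sizes may differ. In particular, if each observed variable has $d$ states, the threshold for completeness is $\Theta(d^{\rho})$ hidden states, with a rational exponent $\rho$ that is read from the graph. For hidden roots we also find the worst case over all graphs, including its leading constant (Theorem 3). Evans's theorem is a consequence and is not used in the proofs.

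Section 2 fixes notation and states the results we rely on. Section 3 introduces cuts and relates them to dimension. Section 4 gives the criterion for completeness. Section 5 treats hidden roots and semi-Markovian models, and Section 6 concludes.

## 2 Bayesian Networks with Finite Hidden Variables

Let $G$ be a directed acyclic graph on observed nodes $V$ and hidden nodes $U$, with $\nu$ nodes in all. We assume that every hidden node is an ancestor of an observed one, since the others can be deleted. Write $x_a$ for a value of node $a$, $pa(a)$ for its parents, and $fa(a)=\{a\}\cup pa(a)$ for its *family*.

An observed node $i$ has $d_i\ge2$ states and a hidden node $u$ has $r_u\ge1$ states. The number of joint values of a set $A$ is $N_r(A)$, or $N(A)$ if $A\subseteq V$. A network assigns a table $P(x_a|x_{pa(a)})$ to each node. With $G$ and the $d_i$ fixed, $\mathcal M_r$ denotes the set of observed distributions of networks with hidden sizes $r=(r_u)$. It grows with $r$.

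We use the following notions from [Tian and Pearl, 2002]. Call a directed path *hidden* if all its internal nodes are hidden. For $S\subseteq V$, let $U(S)$ be the set of hidden nodes with a hidden path into $S$. An observed node with a hidden path to $j$ is an *effective parent* of $j$, and $Pa^+(S)$ is $S$ together with the effective parents of its members. The quantity
$$Q[S]=\sum_{x_{U(S)}}\ \prod_{a\in S\cup U(S)}P(x_a|x_{pa(a)}) \tag{3}$$
is a function of $x_{Pa^+(S)}$, and $Q[V]$ is the observed distribution $P$.

Link $i,j\in S$ when $U(\{i\})$ and $U(\{j\})$ intersect. The resulting connected components are the *c-components* of $S$, and $S$ is *connected* if it has just one. Different c-components $T$ have disjoint sets $U(T)$, so $Q[S]$ is the product of their $Q[T]$. Throughout, $m$ is the largest value of $|Pa^+(S)|$ over the c-components $S$ of $V$.

The *head* $H(S)$ consists of the members of $S$ that are effective parents of no member of $S$. Starting from $V$, repeatedly pass to a c-component or delete an element of the head. The nonempty connected sets that can be reached in this way are called *intrinsic*.

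Let $\mathcal N$ be the set of positive distributions that satisfy all constraints found by the Tian–Pearl procedure. We need two published facts about it.

**Fact 1** [Tian and Pearl, 2002]. *If the tables are positive, then $P\in\mathcal N$. Moreover, for each intrinsic $T$, $Q[T]$ is obtained from $P$ by a formula that is built from sums, products and quotients and does not depend on $r$.*

**Fact 2** [Richardson et al., 2023, Evans and Richardson, 2019]. *The set $\mathcal N$ is the positive part of the nested Markov model of the latent projection of $G$. It lies in the image of a polynomial map defined on $\mathbb R^\Delta$, where*
$$\Delta=\sum_{T\text{ intrinsic}}\Delta_T,\qquad \Delta_T=\prod_{i\in H(T)}(d_i-1)\prod_{j\in Pa^+(T)\setminus H(T)}d_j .$$

**Definition 1** *The procedure is* complete at $r$ *if every polynomial that vanishes on $\mathcal M_r$ vanishes on $\mathcal N$.*

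A bar will denote Zariski closure over $\mathbb C$. The closure of the image of a polynomial map on an affine space is irreducible, and its dimension is the largest rank of the Jacobian. By Fact 1 and continuity, $\overline{\mathcal M_r}\subseteq\overline{\mathcal N}$. By Fact 2, both lie in an irreducible variety of dimension at most $\Delta$. Hence
$$\dim\overline{\mathcal M_r}\ge\Delta\quad\Longrightarrow\quad\text{the procedure is complete at } r. \tag{4}$$

A *formal network* has complex tables, subject only to $\sum_{x_a}P(x_a|x_{pa(a)})=1$. Positive tables are Zariski dense among formal ones, so the function $P$ of a formal network lies in $\overline{\mathcal M_r}$. Likewise its $Q[T]$ lies in $\mathcal Q_r(T)$, which we define as the closure of the set of functions $Q[T]$ given by positive tables.

Let $L_T$ be the space of complex functions of $x_{Pa^+(T)}$ that sum to zero over $x_i$ for each $i\in H(T)$. Its dimension is $\Delta_T$. These spaces come from [Evans, 2018], as does the idea of expanding around the uniform distribution. We include a proof of the property we need.

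**Lemma 1** *The sum of the spaces $L_T$ over intrinsic $T$ is direct.*

*Proof:* Let $\Lambda_A$ consist of the functions of $x_A$ that sum to zero in each argument. The space of functions of $x_V$ is the direct sum of the $\Lambda_A$, $A\subseteq V$, and $L_T$ is the sum of those with $H(T)\subseteq A\subseteq Pa^+(T)$.

Suppose the same $A$ occurs for $T$ and $T'$, and put $R=T\cup T'$. An element of $H(R)$ lies in $H(T)\cup H(T')\subseteq Pa^+(T)\cap Pa^+(T')$. It is not an effective parent of any member of $R$, so it lies in $T\cap T'$. Since $H(R)\neq\emptyset$, the set $R$ is connected.

Now follow the steps that lead from $V$ to $T$. Each step keeps all of $R$. For a passage to a c-component this holds because $R$ is connected. For a deletion it holds because a deleted element of $R$ would belong to $H(R)\subseteq T$. Thus $R\subseteq T$, and by symmetry $T=T'$. □

## 3 Cuts

In (2), the table of $V_2$ is tied to $(v_3,v_4)$ only through $u$. This limits the number of directions in which that table can move the sum. We now define such bottlenecks in general.

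For nonempty $T\subseteq V$, the *moral graph of $T$* has vertex set $Pa^+(T)\cup U(T)$. Two vertices are adjacent if they lie in a common family $fa(a)$ with $a\in T\cup U(T)$. For $c\in T\cup U(T)$, a *$c$-cut* is a vertex set that meets every path from $Pa^+(T)$ to $fa(c)$, including one-vertex paths. Put
$$\kappa_r(T,c)=\min_{C\text{ a }c\text{-cut}}N_r(C),\qquad \kappa_r(T)=\max_{c\in T\cup U(T)}\kappa_r(T,c).$$
Each $\kappa_r(T,c)$ is found by one minimum-cut computation with logarithmic weights. Since $Pa^+(T)$ is itself a cut, $\kappa_r(T)\le N(Pa^+(T))$.

The next two lemmas adapt the max-flow/min-cut arguments for tensor networks in [Cui et al., 2016] to factors that may share observed variables.

**Lemma 2** $\dim\mathcal Q_r(T)\le\nu\,\kappa_r(T)$.

*Proof:* Fix $c$ and a $c$-cut $C$. Let $A$ be the set of vertices reachable from $fa(c)\setminus C$ without meeting $C$, and let $B$ be the set of remaining vertices outside $C$. All vertices of $A$ are hidden, and no family meets both $A$ and $B$.

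Multiply the table of $c$ by the other tables in (3) whose families meet $A$, and sum over $x_A$. The result is a function $\alpha(x_C)$. The product of the remaining tables is a function $\beta(x_B,x_C)$, and
$$Q[T]=\sum_{x_{(B\cup C)\cap U}}\alpha(x_C)\beta(x_B,x_C).$$
The table of $c$ enters only through $\alpha$, so its block of the Jacobian has rank at most $N_r(C)$. Minimize over $C$ and add over $c$. □

A *representation on $T$* of a function $g$ of $x_{Pa^+(T)}$ is an identity
$$g=\sum_{x_{U(T)}}\ \prod_{a\in T\cup U(T)}\phi_a(x_{fa(a)}), \tag{5}$$
where the $\phi_a$ are arbitrary complex functions. Its *sizes* are the numbers of values taken by the hidden variables.

**Lemma 3** *Suppose each vertex $w$ of the moral graph of $T$ has domain $\{0,1\}^{b_w}$, with $b_w\geq 0$. Suppose also that $\sum_{w\in C}b_w\ge f$ for every $c$-cut $C$, where $f$ is a nonnegative integer. Then there are $f$ observed bits such that every function of them has a representation on $T$ with these domains.*

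*Proof:* Form a graph on the bits, joining two bits when their variables lie in a common family. Suppose a set of bits meets every path from the observed bits to the bits of $fa(c)$. The variables all of whose bits lie in that set form a $c$-cut, so the set has at least $f$ elements. By Menger's theorem there are $f$ vertex-disjoint paths from observed bits to bits of $fa(c)$. Shorten them so that only the first bit of each is observed.

Start with all $\phi_a=1$. For each edge of each path, choose a family containing both its bits, and multiply that factor by the indicator that the bits are equal. For each hidden bit on no path, multiply the factor of its variable by the indicator that the bit is zero.

For every observed configuration, exactly one term of (5) survives. In it, the last bit of each path equals the first. It remains to multiply $\phi_c$ by the desired function, evaluated at the last bits. □

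These lemmas already determine the dimension of a hidden-variable network up to a constant factor.

**Theorem 1** *If all $r_u\ge2$, then $2^{-\nu}\kappa_r(V)\le\dim\overline{\mathcal M_r}\le\nu\,\kappa_r(V)$.*

*Proof:* The upper bound is Lemma 2. For the lower bound, choose in each domain a proper subset of *active* states whose size is a power of two and at least half the size of the domain. Passing to active states lowers every $N_r(C)$ by a factor of at most $2^\nu$. Lemma 3 therefore gives a space of functions on the active configurations, of dimension at least $2^{-\nu}\kappa_r(V)$, all of which have representations on $V$.

Given such a representation, define a formal network. For active $x_a$, let $P(x_a|x_{pa(a)})$ be $\phi_a$ if all parents are active, and zero otherwise. Use the inactive states of $a$ to make the table sum to one. If $x_V$ is active, only active hidden states contribute to $P(x_V)$, which then equals the represented function. So a coordinate projection of $\overline{\mathcal M_r}$ contains the whole space of functions above. □

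## 4 Completeness

Completeness requires the full dimension $\Delta$, not a fraction of it, and it involves every intrinsic set.

**Definition 2** *The sizes $r$ satisfy the* cut condition *if $\kappa_r(T)=N(Pa^+(T))$ for every intrinsic $T$.*

We will use the following observation:
$$\text{if $T$ is connected, the only $c$-cut without hidden vertices is } Pa^+(T). \tag{6}$$
Indeed, if $U(T)=\emptyset$, then $T=\{c\}$ and $Pa^+(T)=fa(c)$. Otherwise every family contains a hidden vertex. Each $U(\{i\})$, $i\in T$, induces a connected subgraph of the moral graph, and hence so does their union $U(T)$. Every observed vertex is therefore joined to $fa(c)$ through hidden vertices alone, which proves (6).

By (6), the cut condition holds once all $r_u\ge N(V)$. If all $d_i=d$ and all $r_u=r$, it holds exactly when $r\ge d^{\rho}$, where
$$\rho=\max_{T\text{ intrinsic}}\ \min_{c\in T\cup U(T)}\ \max_{C}\ \frac{|Pa^+(T)\setminus C|}{|C\cap U|}. \tag{7}$$
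The inner maximum is over $c$-cuts that contain a hidden vertex, and is zero if there are none. We compute some exponents before proving that they give the threshold.

### 4.1 Examples

Suppose the hidden variables are roots. The family of a root is contained in that of its child, so we may take $c\in T$. For $c\in S\subseteq T$, let $\partial S$ be the set of hidden nodes with children in both $S$ and $T\setminus S$. Then $Pa^+(S)\cup\partial S$ is a $c$-cut. Every $c$-cut contains one of this form: take $S$ to consist of $c$ and the members of $T$ whose families meet the set $A$ in the proof of Lemma 2. Hence
$$\rho=\max_{T\text{ intrinsic}}\ \min_{c\in T}\ \max_{c\in S\subsetneq T}\frac{|Pa^+(T)\setminus Pa^+(S)|}{|\partial S|}. \tag{8}$$
We write a hidden root with two children as a bidirected edge.

(a) In graph (1), the only intrinsic set with more than one element is $\{V_2,V_4\}$. It gives $\rho=2$.

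(b) A single hidden parent of $n\ge2$ otherwise unconnected variables gives $\rho=n-1$. Its latent projection, the complete bidirected graph, has $|\partial S|=|S|\,|T\setminus S|$ and so $\rho=1$. Projection preserves the output of the procedure, but it can move the threshold from order $d^{n-1}$ to order $d$.

(c) The bidirected four-cycle has $\rho=3/2$, attained at $T=V$ and $S=\{c\}$.

(d) Take a bidirected path on $n\ge2$ nodes, and one more node joined to all of them by bidirected edges. Sets $T$ that contain the extra node contribute at most 1 to (8), by choosing that node as $c$. The path is also intrinsic and gives $\rho=\lfloor n/2\rfloor$. So it is not enough to examine the c-components of $V$.

### 4.2 The general criterion

Call a representation (5) *centered* if $\sum_{x_i}\phi_i=0$ for every $i\in T$. Centered factors can be added to a table without disturbing its normalization.

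**Lemma 4** *Let $T$ be intrinsic, with $\kappa_r(T)=N(Pa^+(T))$. Every $g\in L_T$ is a sum of at most $2^{|T|-1}$ functions that have centered representations on $T$ with sizes at most $2^{m+1}r_u$.*

*Proof:* Put $Z=Pa^+(T)$, so that $|Z|\le m$, and choose $c$ with $\kappa_r(T,c)=N(Z)$. Let $b_i=\lceil\log_2d_i\rceil$ for $i\in Z$, and $b_u=\lceil\log_2r_u\rceil+m$ for $u\in U(T)$. If a $c$-cut $C$ contains a hidden vertex, then $N_r(C)\ge N(Z)$ gives
$$\sum_{u\in C\cap U}b_u\ \ge\ m+\sum_{i\in Z\setminus C}\log_2d_i\ \ge\ \sum_{i\in Z\setminus C}b_i .$$
Together with (6), this shows that Lemma 3 applies with $f=\sum_{i\in Z}b_i$. Embed each observed domain in $\{0,1\}^{b_i}$ and extend $g$ by zero. Applying the lemma and restricting to the original observed domains gives a representation of $g$ with sizes $2^{b_u}\le2^{m+1}r_u$.

For each $j\in T\setminus H(T)$, split the domain of $j$ into two nonempty parts. Then $g$ is the sum of the functions
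$$h=g\prod_{j\in T\setminus H(T)}\mathbf 1[x_j\in A_j]$$
over all choices of one part $A_j$ for each $j$. There are at most $2^{|T|-1}$ choices. We fix one and modify the representation in three steps.

First, each $j\in T\setminus H(T)$ has a child in $T\cup U(T)$. Multiply the factor of one such child by $\mathbf 1[x_j\in A_j]$. The result represents $h$.

Second, for each such $j$, redefine $\phi_j$ at one value of $x_j$ outside $A_j$, as minus the sum of its values at the other states. This centers $\phi_j$ and retains any indicator that it carries for a parent. The product of the factors thus still vanishes unless all $x_j\in A_j$, and on that set nothing has changed.

Third, for each $i\in H(T)$, subtract from $\phi_i$ its average over $x_i$. No other factor involves $x_i$, so this subtracts from $h$ its own average over $x_i$. That average is zero because $g\in L_T$. □

The next lemma places all these representations in one network. Their sizes add rather than multiply, and roots of unity cancel the unwanted terms.

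**Lemma 5** *Let $r$ satisfy the cut condition. Choose any $g_T\in L_T$ for each intrinsic $T$, and put $g_T=0$ for the other connected sets. There is a formal network with hidden sizes $m6^mr$ in which, for all $S\subseteq V$,*
$$Q[S]=\frac1{N(S)}\sum_{R\subseteq S}\ \prod_{T\text{ a c-component of }R}g_T . \tag{9}$$

*Proof:* For each intrinsic $T$, decompose $g_T/|T|$ by Lemma 4. Let $\omega_T$ be a primitive $|T|$-th root of unity. Make $|T|$ copies of each centered representation obtained. In copy $t=0,\dots,|T|-1$, multiply every factor $\phi_i$ with $i\in T$ by $\omega_T^{\,t}$. Call each copy a *block*. A block $\gamma$ has a set $T_\gamma$ and factors $\phi_a^\gamma$.

The domain of a hidden node $u$ consists of one *idle* state and the disjoint union of its domains in all blocks with $u\in U(T_\gamma)$. These sets $T_\gamma$ lie in one c-component of $V$, so the number of such blocks is at most
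$$\sum_{j=1}^m\binom mj\,j\,2^{j-1}=m3^{m-1}.$$
Thus $u$ needs at most $1+m3^{m-1}2^{m+1}r_u\le m6^mr_u$ states. Any further states receive weight zero.

For a state $x_u$ in block $\gamma$, let $P(x_u|x_{pa(u)})=\phi^\gamma_u$ if all hidden parents of $u$ have states in $\gamma$, and let it be zero otherwise. The idle state takes the value that makes the table sum to one.

For an observed node put $P(x_i|x_{pa(i)})=(1+\lambda_i)/d_i$. Here $\lambda_i=\phi_i^\gamma$ if $i\in T_\gamma$ and all hidden parents of $i$ have states in $\gamma$, and $\lambda_i=0$ if there is no such $\gamma$. This is unambiguous, because a node without hidden parents belongs to only one block. The table sums to one because the factors are centered.

Expand $\prod_{i\in S}(1+\lambda_i)$ in (3). In the term indexed by $R\subseteq S$, the hidden nodes outside $U(R)$ sum out. Therefore
$$Q[S]=\frac1{N(S)}\sum_{R\subseteq S}\mu_R,\qquad \mu_R=\sum_{x_{U(R)}}\prod_{i\in R}\lambda_i\prod_{u\in U(R)}P(x_u|x_{pa(u)}).$$
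The function $\mu_R$ factorizes over the c-components of $R$. It remains to show that $\mu_R=g_R$ when $R$ is connected.

In a nonzero term of $\mu_R$, each $i\in R$ has a block $\gamma_i$ such that $i\in T_{\gamma_i}$ and all nodes of $U(\{i\})$ have states in $\gamma_i$. Linked nodes must have the same block, so all the $\gamma_i$ coincide. Hence
$$\mu_R=\sum_{\gamma:\,T_\gamma\supseteq R}\ \ \sum_{x_{U(R)}\text{ in }\gamma}\ \ \prod_{a\in R\cup U(R)}\phi_a^\gamma .$$
The copies of one representation on $T$ together contribute the term of copy $0$ multiplied by $\sum_t\omega_T^{\,t|R|}$. This multiplier is zero if $0<|R|<|T|$, and it is $|T|$ if $R=T$. So $\mu_R=g_R$. □

**Theorem 2** *For every graph $G$ and all finite domains:*

*(i) if $r$ satisfies the cut condition, then the procedure is complete at $m6^m r$;*

*(ii) if the procedure is complete at $r$, then $\nu2^m r$ satisfies the cut condition.*

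*Proof:* (i) With $S=V$, Eq. (9) defines a polynomial map from $\bigoplus_TL_T$ into $\overline{\mathcal M_{m6^mr}}$. Its differential at zero sends $(g_T)$ to $N(V)^{-1}\sum_Tg_T$. By Lemma 1 the differential has rank $\Delta$, and (4) applies.

(ii) Fix an intrinsic $T$. We first show that $\mathcal Q_{r'}(T)\subseteq\mathcal Q_r(T)$ for every $r'$. Let a polynomial $F$ vanish on $\mathcal Q_r(T)$. Substitute the formula of Fact 1 into $F$ and clear denominators, which are positive at positive distributions. The resulting polynomial in $P$ vanishes for all positive networks with sizes $r$, and hence on $\mathcal M_r$. By completeness it vanishes on $\mathcal N$. By Fact 1 again, $F$ vanishes at $Q[T]$ for every positive network with sizes $r'$. This proves the inclusion.

Choose $r'$ satisfying the cut condition, and apply Lemma 5 with all functions other than $g_T$ equal to zero. It follows that $\mathcal Q_r(T)$ contains $(1+g_T)/N(T)$ for every $g_T\in L_T$. By Lemma 2,
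$$\nu\,\kappa_r(T)\ \ge\ \Delta_T\ \ge\ 2^{-m}N(Pa^+(T)).$$
Take $c$ attaining $\kappa_r(T)$ and multiply all hidden sizes by $\nu2^m$. Every $c$-cut with a hidden vertex now has at least $N(Pa^+(T))$ joint values. By (6), so does the only remaining cut. □

**Corollary 1** *Let every observed variable have $d$ states, and let $r^*(d)$ be the least common hidden size at which the procedure is complete. With $\rho$ as in (7),*
$$\frac{d^{\rho}}{\nu2^m}\ \le\ r^*(d)\ \le\ m6^m\lceil d^{\rho}\rceil .$$

## 5 Hidden Roots and Semi-Markovian Models

The constants in Theorem 2 matter when the graph is large and the observed domains are small. When the hidden variables are roots, there is a bound that involves no such constants. This covers *semi-Markovian* models, in which each hidden variable is a root with two children.

### 5.1 A bound for all graphs

For $k\ge2$ and $N\ge1$ define
$$\tau_k(N)=kN^{1/k}-k+1,\qquad R_2(N)=\lfloor\sqrt N\rfloor,\qquad R_k(N)=\Big\lfloor\frac N{\tau_k(N)}+\tau_k(N)\Big\rfloor\quad(k\ge3).$$
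Both $\tau_k(N)$ and $N/\tau_k(N)$ are nondecreasing in $N$, as one sees by differentiating with respect to $N^{1/k}$. Hence $R_k$ is nondecreasing.

**Lemma 6** *Let $\Phi:E_1\times\dots\times E_k\to E$ be a multilinear map of finite-dimensional complex spaces whose values span $E$, and let $\dim E=N\ge1$. Then sums of $R_k(N)$ values of $\Phi$ are dense in $E$ in the Euclidean topology.*

The proof is in the Appendix. For a hidden root $u$, let $N_u=N(Pa^+(S))$, where $S$ is the c-component of $V$ containing its children. Thus $N_u\le N(V)$.

**Theorem 3** *Suppose every hidden variable $u$ is a root with $k_u\ge2$ children. If $r_u\ge R_{k_u}(N_u)$ for all $u$, then the procedure is complete at $r$. In particular, $r_u\ge\lfloor\sqrt{N_u}\rfloor$ suffices in a semi-Markovian model.*

*Proof:* By Theorem 2, the procedure is complete when all hidden sizes are large. It is therefore enough to show that lowering one size to $R=R_{k_u}(N_u)$ leaves the closure of the model unchanged, whatever the other sizes are.

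Take any network. Let $i_1,\dots,i_k$ be the children of $u$, and let $S$ be their c-component. Hold fixed all tables except those of $u$ and its children. Let $E_j$ be the space of functions $\phi$ of $x_{fa(i_j)\setminus\{u\}}$ whose sum over $x_{i_j}$ is a constant $\ell_j(\phi)$. In (3), omit the table of $u$ and the sum over $x_u$, and replace the table of each $i_j$ by $\phi_j\in E_j$. This defines a multilinear map $\Phi(\phi_1,\dots,\phi_k)$.

The values of $\Phi$ span a space of dimension at most $N_u$, and this space contains $Q[S]$. By Lemma 6, $Q[S]$ is a limit of sums of $R$ values of $\Phi$. After a small perturbation, every argument in these sums has $\ell_j\ne0$. Rescaling then puts each sum in the form
$$\sum_{t=1}^R\pi_t\,\Phi(\phi_1^t,\dots,\phi_k^t),\qquad \ell_j(\phi_j^t)=1 .$$
Each value of $\Phi$ here sums to one over $x_S$, as does $Q[S]$. So $\sum_t\pi_t$ tends to one, and we may divide by it without changing the limit.

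Now $(\pi_t)$ and $(\phi_j^t)$ are formal tables for $u$ and its children, and $u$ has $R$ states. The factors of the other c-components have not changed. The original distribution is thus a limit of functions $P$ of formal networks with $r_u=R$. □

### 5.2 Sharpness

Consider one hidden parent of $k$ otherwise unconnected variables with $d$ states each. Here $N=d^k$ and $\mathcal N$ contains all positive distributions. For $k=2$ the joint table is a $d\times d$ matrix of rank at most $r$. Completeness therefore requires $r\ge d=\sqrt N$, and the semi-Markovian bound is attained.

For general $k$ this network has $r\tau_k(N)-1$ free parameters, so completeness requires $r\ge N/\tau_k(N)$. For fixed $k\ge3$, this lower bound and $R_k(N)$ are both asymptotic to $N^{1-1/k}/k$. Asymptotically, then, no network needs more states than the latent class model with the same $k$ and $N$.

The earlier bounds preserve the set of distributions itself, and no argument of that kind could give Theorem 3. (See [Donohue and Wolfe, 2015] for related questions about Bell experiments.) In graph (1), let $V_1,V_3$ take $t$ values and let $V_2,V_4$ take the values $\pm1$. Theorem 3 gives completeness at $r=2t$.

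Now let $V_1$ and $V_3$ be uniform regardless of their parents. Let $U$ be a symmetrically distributed random vector $\xi\in\{\pm1\}^t$, and put $V_2=\xi_{V_1}$ and $V_4=\xi_{V_3}$. Any network with the same observed distribution has the same $Q[\{V_2,V_4\}]$, which vanishes when $v_1=v_3$ and $v_2\ne v_4$. So each of its hidden states of positive probability must determine both variables through one sign vector $\beta$.

The matrix $\mathbb E[\xi\xi^{\mathsf T}]$ is then a convex combination of at most $r$ of the finitely many matrices $\beta\beta^{\mathsf T}$. It can be any point of their convex hull. That hull has dimension $\binom t2$, because the functions $1$ and $\beta_a\beta_b$, $a<b$, are linearly independent. Hence some distributions require more than $\binom t2$ hidden states, although $2t$ states remove all additional equality constraints.

## 6 Conclusion

The hidden domain sizes at which the Tian–Pearl procedure becomes complete are governed by minimum cuts in the intrinsic sets. The criterion applies to every acyclic graph and is exact up to a factor independent of the domains. For hidden roots, the worst-case bound is attained with two children and is asymptotically sharp with more. We have not determined the exact threshold of each individual network, a problem that includes generic tensor rank. Below the threshold, our dimension count proves that further constraints exist but does not list them.

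## Appendix: Proof of Lemma 6

Write $\tau=\tau_k$. "Generic" means belonging to a suitable nonempty Zariski open set. For $a=(a_1,\dots,a_k)$, let $\mathcal T_a$ be the image of the differential of $\Phi$ at $a$. It is spanned by the values of $\Phi$ obtained by replacing one entry of $a$, and it contains $\Phi(a)$.

*Step 1: for generic $a$, $\dim\mathcal T_a\ge\tau(N)$.* Choose $a$ with $\Phi(a)\ne0$ and $\delta=\dim\mathcal T_a$ maximal. Extend $\Phi(a)$ to a basis of $\mathcal T_a$ using the spanning vectors just described. Suppose $t_j$ of the added vectors replace the $j$-th entry, so that $\delta=1+\sum_jt_j$. Let $E_j'$ be spanned by $a_j$ and its $t_j$ replacements.

The restriction of $\Phi$ to $\prod_jE_j'$ still has a differential of rank $\delta$ at $a$. The closures of the images of $\Phi$ and of this restriction are nested irreducible varieties of dimension $\delta$, so they coincide. The values of the restriction therefore span $E$, and
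$$N\le\prod_j(t_j+1)\le\Big(\frac{\delta+k-1}{k}\Big)^k .$$
This proves the claim.

*Step 2: sums of tangent spaces.* For a tuple $b=(a^1,\dots,a^j)$ put $\Sigma(b)=\sum_l\mathcal T_{a^l}$. Let $s_j$ be its generic dimension, with $s_0=0$, and let $\delta_j=s_j-s_{j-1}$. As in Terracini's lemma, $\Sigma(b)$ is the image of the differential of $b\mapsto\sum_l\Phi(a^l)$. If $s_j=N$, the image of this map contains a nonempty Zariski open set and is dense. So it suffices to show that $s_j=N$ for $j=R_k(N)$.

The number $\delta_{j+1}$ is the generic dimension of the image of $\mathcal T_a$ in $E/\Sigma(b)$. Hence the $\delta_j$ are nonincreasing. Applying Step 1 to $\Phi$ followed by the quotient map gives
$$\delta_{j+1}\ge\tau(N-s_j)\ge1\qquad\text{whenever }s_j<N. \tag{10}$$
For $k=2$, this says $\sqrt{N-s_{j+1}}\le\sqrt{N-s_j}-1$. Thus $s_j<N$ implies $1\le\sqrt N-j$, which proves the lemma for $k=2$.

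*Step 3: if $\delta_j=\delta_{j+1}=\delta>0$, then $j+1\le N/\tau(N)$.* We use the stationarity argument of [Blomenhofer and Casarotti, 2023], with Step 1 in place of their hypothesis of invariance under a group.

For generic $a$ and a generic $(j-1)$-tuple $b$, the space $\mathcal T_a\cap\Sigma(b)$ has codimension $\delta$ in $\mathcal T_a$. Appending a generic point to $b$ does not change this codimension, so it does not change the intersection. We can therefore exchange the entries of $b$ one at a time. This gives a nonempty open set $\Omega$ of triples $(a,b,b')$ on which
$$\mathcal T_a\cap\Sigma(b)=\mathcal T_a\cap\Sigma(b'),$$
and on which this space has codimension $\delta$ in $\mathcal T_a$.

Fix a tuple $b$ that occurs in $\Omega$. Let $L$ be the span of the spaces $\mathcal T_a\cap\Sigma(b)$, over all $a$ with $(a,b,b')\in\Omega$ for some $b'$. Each of these spaces lies in $\Sigma(b')$ for generic $b'$, and finitely many of them span $L$. Hence $L\subseteq\Sigma(b')$ for generic $b'$. Also $L\subseteq\Sigma(b)$, so $\mathcal T_a\cap L=\mathcal T_a\cap\Sigma(b)$ for generic $a$. The image of a generic $\mathcal T_a$ in $E/L$ thus has dimension $\delta$. With $N'=\dim E/L\geq1$, Step 1 gives $\delta\ge\tau(N')$.

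Take $j+1$ generic points. For any one of them, $a$, the sum of the other $j$ tangent spaces contains $L$ and meets $\mathcal T_a$ in codimension $\delta$. It therefore meets $\mathcal T_a$ exactly in $\mathcal T_a\cap L$. So the images of the $j+1$ spaces in $E/L$ are independent, and
$$j+1\le N'/\delta\le N'/\tau(N')\le N/\tau(N).$$

*Step 4: conclusion.* Put $j_0=\lfloor N/\tau(N)\rfloor$. Since the $\delta_j$ are nonincreasing and their sum is at most $N$, we have $\delta_{j_0+1}\le N/(j_0+1)<\tau(N)$. By Step 3, the later terms decrease strictly until they reach zero. Fewer than $j_0+\tau(N)$ terms are therefore positive. By (10), $s_j=N$ for $j=\lfloor N/\tau(N)+\tau(N)\rfloor$. □

## References

[Abo et al., 2009] H. Abo, G. Ottaviani, and C. Peterson. Induction for secant varieties of Segre varieties. *Transactions of the American Mathematical Society*, 361.

[Blomenhofer and Casarotti, 2023] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

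[Cui et al., 2016] S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton. Quantum max-flow/min-cut. *Journal of Mathematical Physics*, 57.

[Donohue and Wolfe, 2015] J. M. Donohue and E. Wolfe. Identifying nonconvexity in the sets of limited-dimension quantum correlations. *Physical Review A*, 92.

[Evans, 2018] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46.

[Evans and Richardson, 2019] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25.

[Garcia et al., 2005] L. D. Garcia, M. Stillman, and B. Sturmfels. Algebraic geometry of Bayesian networks. *Journal of Symbolic Computation*, 39.

[Geiger et al., 1996] D. Geiger, D. Heckerman, and C. Meek. Asymptotic model selection for directed networks with hidden variables. In *Proceedings of UAI*.

[Geiger and Meek, 1998] D. Geiger and C. Meek. Graphical models and exponential families. In *Proceedings of UAI*.

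[Richardson et al., 2023] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51.

[Robins, 1986] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7.

[Rosset et al., 2018] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18.

[Tian and Pearl, 2002] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Proceedings of UAI*. arXiv:1301.0608.

[Verma and Pearl, 1990] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI*.

[Zhang et al., 2022] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *Proceedings of ICML*.

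[Zjawin et al., 2021] B. Zjawin, E. Wolfe, and R. W. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656.
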